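# Where Scalable Graph Neighborhood Sampling Ends: Thresholds at p = 2 and p = 4

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinated neighborhood sampling represents each node of a graph by nodes drawn from its $k$-hop neighborhood. In $L_p$ sampling, a node is drawn with probability proportional to the $p$-th power of the number of walks leading to it. Near-linear time algorithms have been proposed for $p=0,1,2$. They rely on sketches, and small sketches do not exist for $p>2$. But a space bound for data streams does not limit an algorithm that holds the whole graph in memory.

We show that this barrier also concerns running time. For every $p>2$ and every $\gamma<(p-2)^2/(p^2-2)$, an almost linear time $L_p$ sampler for undirected graphs finds triangles in $N$-node graphs of degree $d=N^{\Omega(1)}$ in time $O(Nd^{2-\gamma})$. The sampler may be approximate and uncoordinated. Hence $p=2$ is the exact threshold for combinatorial algorithms under the Boolean matrix multiplication hypothesis, and for all algorithms under the sparse triangle hypothesis. We extend this to a classification of general weight functions.

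The barrier can be passed when one samples a pair of nodes from the whole graph. We solve this problem in near-linear time up to $p=4$. More generally, we prove unconditionally that $\tilde\Theta(\max\{1,n^{1-4/p}\})$ matrix-vector products are necessary and sufficient for $L_p$ sampling from an $n\times n$ matrix.

## 1 Introduction

A discrete node embedding describes a node by a short list of other nodes. Its coordinates keep their attributes, so a person can inspect them. COLOGNE (Kutzkov, 2021) computes such embeddings by passing sketches along the edges of the graph. Its goal is coordinated $L_p$ sampling from every row of $M_k=\sum_{i=0}^k A^i$, where $A$ is the adjacency matrix, in time close to the size of the graph. It treats $p=0,1,2$.

The exponent decides what the embedding can see. Suppose a user of a social network reaches one account by 100 walks, and 100,000 other accounts by one walk each. An $L_1$ sample is the special account with probability about 0.1%. For an $L_2$ sample the probability is 9%, and for an $L_3$ sample it is 91%. One would like to know which ways of weighting walk counts are affordable.

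Streaming lower bounds rule out small sketches for $p>2$. They do not settle the question, because a graph algorithm can revisit edges, work from both ends of a walk, and share work between nodes. We show that this freedom helps for one natural sampling problem and, under standard hypotheses, does not help for the original one.

Our contributions are the following.

- **A time barrier at $p=2$.** For every $p>2$ we reduce triangle finding to $L_p$ sampling from the $k$-hop neighborhoods of a simple undirected graph, with $k$ constant (Theorem 1). The reduction creates a polynomial gap, so it also applies to crude approximations.
- **A classification of weight functions.** The reduction works for every monotone weight function of bounded growth rate that exceeds quadratic growth by a polynomial factor (Theorem 2). Functions with no such excess admit coordinated sampling in almost linear time (Theorem 3).
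- **A second threshold at $p=4$.** An entry of $M_k$ can be $L_p$ sampled, and the entrywise $p$-norm of $M_k$ estimated, in near-linear time up to $p=4$ (Theorem 4). The algorithm uses only matrix-vector products. For sampling, their number is optimal up to logarithmic factors (Theorem 5).

## 2 Organization of the paper

Section 3 defines the problems and outlines the ideas. Section 4 proves the lower bound, gives the matching algorithm, and then treats pair sampling. Section 5 lists further consequences. Earlier work is discussed in Section 6 and open questions in Section 7.

## 3 Notation and overview of techniques

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes, $m$ edges and no isolated nodes. The entry $\mathbf f^k_u[z]=M_k[u,z]\le n^k$ counts the walks of length at most $k$ from $u$ to $z$. Both $k\ge1$ and $p$ are constants. Matrix norms $\|M\|_p$ are entrywise, and $\tilde O$ hides polylogarithmic factors. The upper bounds count arithmetic operations on reals at unit cost.

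**Weight functions.** A function $w:\mathbb N\to\mathbb R_{\ge0}$ is *admissible* if $w(0)=0$, $w(1)=1$, and for some constant $\beta\ge1$,
$$1\le w(y)/w(x)\le (y/x)^\beta\qquad\text{for all }1\le x\le y .$$
We assume that $w(x)$ can be evaluated in time polylogarithmic in $x$. The excess of $w$ over quadratic growth is
$$\Gamma_w(Y)=\max_{1\le x\le y\le Y}\frac{w(y)/y^2}{w(x)/x^2}.$$
Let $P_u$ be the distribution on $V$ with $P_u(z)$ proportional to $w(\mathbf f^k_u[z])$. $L_p$ sampling is the case $w(x)=x^p$ for $x\ge1$.

**Samplers.** A *$w$-sampler* returns a node $s_u$ for every $u\in V$, such that the law of $s_u$ is within total variation distance $1/2$ of $P_u$. We call $w$ *scalable* if for every $k$ and every $\eta>0$ there is a $w$-sampler running in time $O(m^{1+\eta})$. Our lower bounds hold for this weak notion. Our algorithm is also accurate and coordinated.

**Triangles.** An instance of $\mathrm{Triangle}(N,d)$ is a tripartite graph with parts $V_1,V_2,V_3$ of size at most $N$. Every node has at most $d\le N$ neighbors in each other part. For every edge between $V_1$ and $V_2$, we must decide whether it lies in a triangle. Merging adjacency lists takes time $O(Nd^2)$. The case $d=N$ contains Boolean matrix multiplication (BMM).

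The *BMM hypothesis* says that no combinatorial algorithm solves BMM in time $O(N^{3-\varepsilon})$ for any $\varepsilon>0$ (see Vassilevska Williams and Williams, 2018). As usual, "combinatorial" is an informal term that excludes fast algebraic matrix multiplication. The *sparse triangle hypothesis* says that no algorithm of any kind solves $\mathrm{Triangle}(N,\sqrt N)$ in time $O(N^{2-\varepsilon})$ (see Abboud et al., 2022). Both cover randomized algorithms. Our theorems assume neither, and we use them only in Section 4.4.

**Sketches.** We use two known facts. Each holds for a fixed vector $x\in\mathbb R^n$ with probability $1-n^{-c}$, for any constant $c$.

1. From $O(\log n)$ random linear measurements of $x$ one can estimate $\|x\|_2^2$ within a factor 2 (Alon et al., 1999).
2. From $\tilde O(b)$ random linear measurements one can compute, in time $\tilde O(b)$, an $O(b)$-sparse vector $\hat x$ with
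$$\|\hat x-x\|_\infty\le\|x_{-b}\|_2/\sqrt b.\tag{1}$$
Here $x_{-b}$ is $x$ with its $b$ entries of largest magnitude removed. The measurement matrix can be generated in time $\tilde O(nb)$. The large coordinates are listed by ExpanderSketch (Larsen et al., 2016) and estimated by CountSketch (Charikar et al., 2004).

**Exponential races.** Let $x_z\ge0$ have sum $W>0$, and let the $E_z$ be independent exponential variables of rate 1. The largest *score* $x_z/E_z$ is attained at $z$ with probability $x_z/W$. Its value is distributed as $W/E$, with $E$ exponential of rate 1.

**The idea of the lower bound.** To test an edge $ab$ for a triangle, we walk $b\to c\to a'$ while remembering $a$, and check whether $a'=a$. Remembering $a$ makes the graph too large. We therefore remember a fingerprint: the value of $a$ under one of $J$ hash functions with range $q$.

A triangle then produces $J$ walks, while a wrong $a'$ produces one walk with probability about $J/q$. In the $p$-norm, the triangle outweighs $Q$ wrong candidates once $QJ/q\le J^p$. The number of possible fingerprints is then
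$$Jq\approx Q/J^{p-2}.$$
So more hash functions mean fewer fingerprints exactly when $p>2$. Writing down all $J$ fingerprints for every edge would cost more than we save. We avoid this by starting with few hash functions and repeatedly hashing the fingerprints themselves.

## 4 Sampling beyond $L_2$

A *layered graph of depth $\ell$* is a directed graph with layers $0,\dots,\ell$ in which every edge leads to the next layer. We call the nodes of the first layer *rows* and those of the last layer *columns*. The number of paths from row $u$ to column $x$ is $B[u,x]$. We first encode a triangle instance in a layered graph and then remove the directions.

### 4.1 Lower bound

**A tree of hash functions.** Fix a constant $r\ge2$ and positive integers $J_1$ and $g$. For $1\le j\le r$ put
$$J_j=J_1g^{j-1},\qquad I=J_r,\qquad q_j=\big\lceil (gI)^p/J_j^{p-1}\big\rceil .$$
Note that $q_j\ge J_j$ and $I\ge g$. Take a tree of depth $r$ whose root has $J_1$ children and whose other inner nodes have $g$ children. It has $J_j$ nodes at depth $j$, and $I$ leaves.

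Each tree node $\sigma$ at depth $j\ge1$ receives an independent uniformly random function $h_\sigma$ into $[q_j]$. Its domain is $V_1$ if $j=1$, and $[q_{j-1}]$ otherwise. Let $\varphi_\sigma:V_1\to[q_j]$ be the composition of these functions from the root down to $\sigma$. Let $K(a,a')$ count the leaves $\sigma$ with $\varphi_\sigma(a)=\varphi_\sigma(a')$. Clearly $K(a,a)=I$.

**Lemma 1.** *If $a\ne a'$, then $\mathbb E[K(a,a')^p]=O(g^{-p})$.*

**Proof.** Let $X_j$ count the tree nodes at depth $j$ where the two values agree for the first time. An agreement persists in the whole subtree, so $K(a,a')=\sum_j (I/J_j)X_j$.

Condition on the functions at smaller depths. Then $X_j$ is binomial with mean $\mu\le J_j/q_j\le1$. Since $\Pr[X_j=i]\le\mu^i/i!$,
$$\mathbb E[X_j^p]\le \frac{J_j}{q_j}\sum_{i\ge1}\frac{i^p}{i!}=O(J_j/q_j).$$
By convexity,
$$\mathbb E[K(a,a')^p]\le r^{p-1}\sum_j (I/J_j)^p\,O(J_j/q_j)=O(g^{-p}).\qquad\square$$

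**Parameters.** For $p>2$ let
$$\gamma_p=\frac{(p-2)^2}{p^2-2},\qquad \alpha=\frac{p-2}{p^2-2},\qquad \alpha'=\frac{2p-3}{p^2-2},\qquad \zeta=\frac{\alpha'-\alpha}{r-1}.$$
By increasing $r$ we can make $\zeta>0$ as small as we like. We always require $p\zeta<1$. Set
$$J_1=\lceil d^{\alpha}\rceil,\qquad g=\lceil d^{\zeta}\rceil,\qquad T=\lceil d^{(p-1)\alpha}\rceil\le d.$$
Then $I=\Theta(d^{\alpha'})$. The identities $(p-2)\alpha=\gamma_p$, $p\alpha'=1+(p-1)\alpha$ and $2\alpha'=1-\gamma_p$ give
$$T/J_1=\Theta(d^{\gamma_p}),\quad J_1^{p-2}=\Theta(d^{\gamma_p}),\quad I^p=\Theta(Td),\quad I^2=\Theta(d^{1-\gamma_p}).\tag{2}$$

**The layered graph.** Take an instance of $\mathrm{Triangle}(N,d)$. For each $b\in V_2$, divide its edges to $V_3$ into at most $\lceil d/T\rceil$ groups of size at most $T$. Replace $b$ by one copy per group. Each copy keeps its group and all edges of $b$ to $V_1$.

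Now $|V_2|=O(Nd/T)$, and there are still at most $Nd$ edges between $V_2$ and $V_3$. An original edge lies in a triangle if and only if one of its copies does.

The layered graph $D$ has a row $(a,b)$ for each edge between $V_1$ and $V_2$, and a column $(c,a')$ for each edge between $V_3$ and $V_1$. Its inner nodes are the triples $(v,\sigma,i)$, where $v\in V_2\cup V_3$, $\sigma$ is a tree node at some depth $j\ge1$, and $i\in[q_j]$. With $b\in V_2$ and $c\in V_3$, its edges are:

1. $(a,b)\to(b,\sigma,h_\sigma(a))$, for $\sigma$ at depth 1;
2. $(b,\sigma,i)\to(b,\sigma',h_{\sigma'}(i))$, for each child $\sigma'$ of $\sigma$;
3. $(b,\sigma,i)\to(c,\sigma,i)$, for each leaf $\sigma$ and each edge $bc$;
4. $(c,\sigma',h_{\sigma'}(i))\to(c,\sigma,i)$, for each child $\sigma'$ of $\sigma$;
5. $(c,\sigma,h_\sigma(a'))\to(c,a')$, for $\sigma$ at depth 1.

The depth is $2r+1$. A column $(c,a')$ is *true* for the row $(a,b)$ if $a'=a$ and $bc$ is an edge, and *false* otherwise. True columns correspond to triangles on $ab$.

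**Lemma 2.** *For large $d$, the graph $D$ has at most $S=O(Nd^{2-\gamma_p}g^{p+1})$ edges, has in- and out-degrees at most $d^3$, and can be built in time $\tilde O(S)$. For each row $u$, every true column $x$ has $B[u,x]=I$, and with probability at least $0.9$,*
$$\Big(\sum_{x\text{ false}}B[u,x]^p\Big)^{1/p}=O(I/g).\tag{3}$$

**Proof.** We count edges using (2).

- Type 1 contributes $O(Nd/T)\cdot dJ_1=O(Nd^{2-\gamma_p})$ edges.
- The edges of type 2 leaving depth $j$ number
$$O(Nd/T)\cdot J_jq_jg=O\big(Nd^2g^{p+1}/J_j^{p-2}\big)=O(Nd^{2-\gamma_p}g^{p+1}).$$
- Type 3 contributes at most $Nd\cdot Iq_r=O(Nd\,g^pI^2)=O(Nd^{2-\gamma_p}g^p)$ edges.
- Types 4 and 5 obey the bounds for types 2 and 1, because $|V_3|\le N$.

The tables of the hash functions have $O(S)$ entries, which gives the construction time. Every in- or out-degree is at most $\max\{d,q_1\}$, and $q_1=O(g^pd^2)=o(d^3)$.

For each leaf $\sigma$, the row $(a,b)$ reaches exactly one node of the form $(b,\sigma,i)$, by exactly one path, and this node has $i=\varphi_\sigma(a)$. The mirror statement holds for columns. Hence $B[(a,b),(c,a')]$ equals $K(a,a')$ if $bc$ is an edge, and 0 otherwise.

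There are at most $Td=O(I^p)$ columns $(c,a')$ with $c$ adjacent to $b$. By Lemma 1, the sum in (3) has expectation $O((I/g)^p)$. Markov's inequality finishes the proof. $\square$

**Removing the directions.** Undirected walks can turn back, and $M_k$ also counts walks that end in inner layers. We attach a small clique to every column, so that walks multiply fastest after reaching a column. We also stretch the edges, so that a walk wastes many steps if it returns to an earlier layer.

**Lemma 3.** *Let $\ell,\rho$ be positive integer constants and put $L=(2\rho\ell)^2$. Let $D$ be a layered graph of depth $\ell$ with at most $S$ edges, no isolated nodes, and in- and out-degrees at most $\Delta^\rho$, where $\Delta\ge2$ is an integer. Put $\kappa=\Delta^2$.*

*In time $O(S\kappa^2)$ we can build a simple undirected graph $G$ that contains the rows of $D$, together with disjoint node sets $Z_x$, one for each column. For every constant $t\ge L$, depth $k=L+t$ and every row $u$, the following hold.*

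*(a) For each column $x$, some $z\in Z_x$ has $\mathbf f^k_u[z]\ge B[u,x]\,\kappa^{t-1}/2$.*

*(b) For each set $X$ of columns, the restriction of $\mathbf f^k_u$ to the nodes outside $\bigcup_{x\in X}Z_x$ has $p$-norm at most*
$$O(\kappa^t)\Big(1+\Big(\sum_{x\notin X}B[u,x]^p\Big)^{1/p}\Big).$$

**Proof.** Replace the out-edges of each node by a tree with branching at most $\Delta$ that has one leaf per edge, all at depth $\rho$. Do the same with the in-edges, and identify the two leaves belonging to each edge. We obtain a layered graph $D'$ of depth $\lambda=2\rho\ell$ with $O(S)$ edges, in- and out-degrees at most $\Delta$, and the same matrix $B$. We call its nodes *branch nodes*.

Subdivide every edge of $D'$ into a path of length $\lambda$ and forget the directions. The nodes now have levels $0,\dots,L$, and the branch nodes lie at the multiples of $\lambda$. Extend each column $x$ to a clique by adding $\kappa$ new nodes of level $L$. This is $G$, and its maximum degree is at most $2\kappa$. Let $Z_x$ consist of the clique of $x$ and the subdivision nodes on the edges of $D'$ entering $x$.

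There are $B[u,x]\kappa^t$ walks that go straight from $u$ to $x$ and then make $t$ steps in its clique. They end in $\kappa+1$ nodes, which proves (a).

For (b), we classify the steps of a walk from $u$. A *record step* reaches a level higher than all earlier ones. A *clique step* uses a clique edge. All other steps are *idle*. In particular, every step down a level is idle. As $k$ is constant, there are $O(1)$ possible sequences of step types. A walk with a clique step has exactly $L$ record steps. We distinguish three kinds of walks.

*No clique step.* There are $O(\Delta^k)=O(\kappa^t)$ such walks, since $k\le2t$.

*A clique step and $e\ge\lambda$ idle steps.* Exactly $\lambda$ record steps leave a branch node, with at most $\Delta$ choices each. The other record steps are forced. Each idle step has at most $2\Delta$ choices, and there are at most $t-e$ clique steps. So there are $O(\Delta^{\lambda+e}\kappa^{t-e})=O(\kappa^t)$ such walks.

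*A clique step and fewer than $\lambda$ idle steps.* Such a walk never descends by $\lambda$ levels. Moving between two different branch nodes of the same level requires such a descent. So the walk visits exactly one branch node on each of the levels $0,\lambda,\dots,L$. These nodes form a path $\pi$ in $D'$ from $u$ to some column $x$. The walk uses all $L$ edges of the subdivision of $\pi$, and it ends in $Z_x$.

Fix $\pi$ and mark $L$ steps that use its edges. There are $O(1)$ choices for the length of the walk and the marked positions. A marked step has at most two choices. Each of the at most $t$ other steps has at most $2\kappa$ choices. So $O(\kappa^t)$ walks belong to $\pi$.

The first two kinds contribute a vector of 1-norm $O(\kappa^t)$ to $\mathbf f^k_u$. The third kind contributes a vector of 1-norm $O(\kappa^t)B[u,x]$ on each $Z_x$, and nothing elsewhere. The $p$-norm is at most the 1-norm and the sets $Z_x$ are disjoint, so (b) follows. $\square$

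We can now prove the main result.

**Theorem 1.** *Let $p>2$ and $0<\gamma<\gamma_p=(p-2)^2/(p^2-2)$. There is a constant $k$, and for every $\delta\in(0,1]$ there is an $\eta>0$, such that the following holds. An $L_p$ sampler for depth $k$ that runs in time $O(m^{1+\eta})$ yields an algorithm that solves $\mathrm{Triangle}(N,d)$ with high probability in time $O(Nd^{2-\gamma})$, for all $N^\delta\le d\le N$.*

**Proof.** Choose $r$ so that $(p+3)\zeta\le\gamma_p-\gamma$, and build $D$ by Lemma 2. Apply Lemma 3 with $\Delta=\lceil g^{1/8}\rceil$, $\rho=\lceil24/\zeta\rceil$ and $t=L$. This is allowed because $\Delta^\rho\ge d^3$. Since $\kappa^2=O(\sqrt g)$, the graph $G$ has
$$m=O(Nd^{2-\gamma_p+(p+2)\zeta})=O(Nd^{2-\gamma-\zeta})$$
edges.

Run the sampler on $G$. For every row $u=(a,b)$ whose sample lies in some $Z_x$, test whether $x$ is true for $u$. This takes one edge lookup. If $x$ is true, report that $ab$ lies in a triangle. No report is wrong.

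Suppose that $u$ has a true column and that (3) holds. Let $X$ be the set of its true columns, and let $\mathbf f^{\rm out}$ be the restriction of $\mathbf f^k_u$ to the nodes outside $\bigcup_{x\in X}Z_x$. By Lemma 3 and $I\ge g$,
$$\max_z\mathbf f^k_u[z]\ge I\kappa^{t-1}/2,\qquad \|\mathbf f^{\rm out}\|_p=O(I\kappa^t/g).\tag{4}$$
The outside nodes therefore have probability $O((\kappa/g)^p)=o(1)$ under $P_u$. Hence the edge is reported with probability at least $0.9\,(1/2-o(1))$.

After $O(\log N)$ independent repetitions, all edges in triangles have been reported with high probability. Take $\eta=\delta\zeta/6$. Then $m^\eta=O(N^{3\eta})=O(d^{\zeta/2})$, and the total time is $\tilde O(m^{1+\eta})=O(Nd^{2-\gamma})$. $\square$

A general weight function may be superquadratic at some scales only. We can reach such a scale by changing the number $t$ of steps spent in the cliques.

**Theorem 2.** *Let $w$ be admissible and scalable, with $\Gamma_w(Y)\ge Y^\varepsilon$ for some $\varepsilon>0$ and all large $Y$. Then there is a $\gamma>0$ such that, for every $\delta\in(0,1]$, $\mathrm{Triangle}(N,d)$ with $d\ge N^\delta$ can be solved in time $O(Nd^{2-\gamma})$. If the bound on $\Gamma_w$ holds only for infinitely many $Y$, the conclusion holds for infinitely many $N$.*

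**Proof.** Put $p=2+\varepsilon/2$ and $\gamma=\gamma_p/2$, and build $G$ as in Theorem 1. Let $Y=N^C$, where the constant $C$ is so large that $Y^{\varepsilon/3}\ge N^4$ and $Y^{\varepsilon/(3\beta)}\ge I\kappa^L$. Write $\psi(x)=w(x)/x^p$.

Rounding $x$ down to a power of two changes $w(x)/x^2$ by at most a constant factor. So for large $N$ there are powers of two $x_0\le y_0\le Y$ with
$$\psi(y_0)/\psi(x_0)\ge\Omega(Y^\varepsilon)\,(x_0/y_0)^{\varepsilon/2}\ge Y^{\varepsilon/3}.$$
We find such a pair by trying all pairs. Let $y$ maximize $\psi$ among the powers of two in $[x_0,y_0]$. Then $y^\beta\ge w(y)\ge Y^{\varepsilon/3}w(x_0)$, so $y\ge I\kappa^L$. Moreover,
$$w(x)\le w(y)\big((2x/y)^p+N^{-4}\big)\qquad\text{for all }0\le x\le y.\tag{5}$$
For $x\le x_0$ this follows from $w(x)\le w(x_0)$. For $x>x_0$, round $x$ up to a power of two $x'\le y$ and use $\psi(x')\le\psi(y)$.

Let $t$ be the least integer with $I\kappa^{t-1}\ge2y$. Then $t\ge L$. Also $t=O(1)$, because $\kappa=N^{\Omega(1)}$. So we need samplers for only finitely many depths $k=L+t$.

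Since $I\kappa^t<2\kappa^2y$, the bounds (4) now say that some entry is at least $y$ and that $\|\mathbf f^{\rm out}\|_p=O(\kappa^2y/g)=o(y)$. In particular, (5) applies to every outside entry. As $G$ has $O(N^3)$ nodes, the outside nodes have total weight $o(w(y))$. They thus have probability $o(1)$ under $P_u$, and the proof of Theorem 1 goes through.

For the last claim, use $\varepsilon/2$ in place of $\varepsilon$. If $\Gamma_w(Y')\ge Y'^{\,\varepsilon}$ for a large $Y'$, then $N=\lceil Y'^{\,1/C}\rceil$ satisfies $\Gamma_w(N^C)\ge N^{C\varepsilon/2}$. This is all the argument needs. $\square$

### 4.2 Weights of at most quadratic growth

The matching algorithm follows the COLOGNE template and uses standard streaming tools. Draw one exponential variable $E_z$ for each node, and define the ideal sample
$$s_u^*=\arg\max_z\, w(\mathbf f^k_u[z])/E_z .$$
It has law $P_u$. The ideal samples are coordinated: $\Pr[s^*_u=s^*_v]$ is the probability Jaccard similarity of Moulton and Jiang (2018),
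$$\mathcal J(P_u,P_v)=\sum_{z:\,P_u(z)P_v(z)>0}\Big(\sum_x\max\Big\{\frac{P_u(x)}{P_u(z)},\frac{P_v(x)}{P_v(z)}\Big\}\Big)^{-1}.$$
We show that the winner is a heavy hitter among the nodes with a similar value of $E_z$.

**Theorem 3.** *Let $w$ be admissible and $1/n\le\varepsilon\le1/2$. In time $\tilde O(m\,\Gamma_w(n^k)/\varepsilon^4)$ we can compute samples with $\Pr[s_u\ne s_u^*]=O(\varepsilon)$ for every $u$. In particular, $\Pr[s_u=s_v]=\mathcal J(P_u,P_v)\pm O(\varepsilon)$.*

**Proof.** For each power of two $\theta\in[n^{-3},2n]$, let $V_\theta=\{z:\theta/2<E_z\le\theta\}$. These $O(\log n)$ classes cover $V$ except with probability $O(n^{-2})$. Put $\Gamma=\Gamma_w(n^k)$ and $b=\lceil C\Gamma\varepsilon^{-4}\log n\rceil$ for a large constant $C$.

For every $u$ and $\theta$, compute the sketch (1) of $\mathbf f_u^k$ restricted to $V_\theta$. Each measurement is obtained for all $u$ at once by one product with $M_k$, in time $O(m)$. Decode the sketches and keep the coordinates in $V_\theta$. Round each estimate to the nearest integer in $[0,n^k]$, which at most doubles its error. Let $s_u$ maximize the estimated score $w(\hat{\mathbf f}_u[z])/E_z$. The running time is as claimed.

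Fix $u$, and write $f=\mathbf f^k_u$ and $W=\sum_zw(f[z])$. The top score is at least $\varepsilon W$, except with probability $e^{-1/\varepsilon}\le\varepsilon$. Let $t_1<t_2$ be the reciprocals of the two top scores. Given $t_1$ and the winner, $t_2-t_1$ is exponential with rate at most $W$. Hence
$$\Pr[t_2\le(1+\varepsilon)t_1]\le\varepsilon W\,\mathbb E[t_1]=\varepsilon .$$

Let $y_\theta$ be the least integer in $[1,n^k]$ with $w(y_\theta)\ge\varepsilon\theta W/8$. If there is none, all true and estimated scores in $V_\theta$ are below $\varepsilon W/4$, and the class can be ignored. Otherwise call $z$ *large* for this class if $f[z]\ge y_\theta$, and *small* if not.

Since $\Pr[z\in V_\theta]\le\theta$, the expected number of large nodes in $V_\theta$ is at most $\theta W/w(y_\theta)\le8/\varepsilon$. By the definition of $\Gamma$, a small node satisfies
$$f[z]^2\le\Gamma y_\theta^2\,w(f[z])/w(y_\theta).$$
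So the expected sum of $f[z]^2$ over the small nodes of $V_\theta$ is at most $8\Gamma y_\theta^2/\varepsilon$.

By Markov's inequality, with probability $1-\varepsilon$ no class exceeds these two bounds by more than a factor $O(\varepsilon^{-1}\log n)$. Then (1) shows that all rounded estimates in $V_\theta$ have error at most $\xi y_\theta$, where $\xi=\varepsilon/(10\beta)$. Assume that all the good events above hold.

The estimated score of a large node is between $(1-\xi)^\beta$ and $(1+\xi)^\beta$ times its true score. A small node has estimate 0 if $y_\theta=1$, and at most $(1+2\xi)(y_\theta-1)$ otherwise. Its estimated weight is thus below $\varepsilon\theta W/4$, and its estimated score is below $\varepsilon W/2$.

The winner has weight more than $\varepsilon\theta W/2$, where $V_\theta$ is its class, so it is large. Its estimated score exceeds $\varepsilon W/2$, so it beats all small nodes. It beats the other large nodes because $((1+\xi)/(1-\xi))^\beta\le1+\varepsilon$. $\square$

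### 4.3 Sampling pairs

Suppose now that we want a single pair $(u,v)$, drawn with probability $|M[u,v]|^p/\|M\|_p^p$. For $M=M_k$ this picks a strongly connected pair from the whole graph. We access $M$ only through *products* $Mx$ and $M^{\top}x$.

A large entry may be hidden by noise in both its row and its column. But a bound on $\|M\|_4$ forces half of the lines along the longer side of any submatrix to have small 2-norm. We can resolve these lines, delete them, and repeat. Let $p\ge2$ and $\nu=\max\{1,n^{1-4/p}\}$.

**Lemma 4.** *Let $M$ be a real $n\times n$ matrix and $0<\xi<1$. With $\tilde O(\nu/\xi^2)$ products and $\tilde O(n\nu/\xi^2)$ further operations, we can list the nonzero entries of a matrix $\hat M$ that satisfies $\|\hat M-M\|_\infty\le\xi\|M\|_p$ with high probability.*

**Proof.** Keep sets $R$ and $C$ of active rows and columns. Initially all are active. Suppose $|R|\ge|C|$; otherwise work with the transpose.

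Estimate the squared 2-norms of the rows of the submatrix $M[R,C]$ within a factor 2. Select the $\lceil|R|/2\rceil$ rows with the smallest estimates. Recover these rows of $M[R,C]$ by (1), store the results in $\hat M$, and remove the rows from $R$. One product with a vector supported on $C$ gives one measurement of all active rows. Each round uses fresh randomness.

After $O(\log n)$ rounds, $R$ or $C$ is empty and every entry has been treated. To bound the error, consider a selected row. At least $|R|/2$ rows have an estimate at least as large as its own. So its squared norm is at most a constant times
$$\frac{\|M[R,C]\|_2^2}{|R|}\le\frac{(|R||C|)^{1-2/p}}{|R|}\,\|M\|_p^2\le|R|^{1-4/p}\,\|M\|_p^2\le\nu\|M\|_p^2,$$
where the first step is Hölder's inequality. Hence $b=O(\nu/\xi^2)$ suffices in (1). $\square$

**Theorem 4.** *Let $p\ge2$, let $c$ be a constant, and let $M$ be a nonzero real $n\times n$ matrix. With $\tilde O(\nu)$ products and $\tilde O(n\nu)$ further operations, we can draw a pair whose law is within total variation distance $O(n^{-c})$ of $|M[u,v]|^p/\|M\|_p^p$. At $O(1/\varepsilon^2)$ times this cost, we obtain a $1\pm\varepsilon$ approximation of $\|M\|_p^p$ with probability $2/3$.*

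*In particular, for $2\le p\le4$ a pair can be sampled from $M_k$ in time $\tilde O(m)$.*

**Proof.** Let $x_u=\sum_v|M[u,v]|^p$ and $W=\sum_ux_u$. Draw exponential variables $E_u$, and let $u^*$ attain the top score $\mu^*=\max_u x_u/E_u$. It suffices to find $u^*$, because one product then reveals its row, from which we draw $v$ exactly. Let $M'$ be $M$ with row $u$ multiplied by $E_u^{-1/p}$.

*The winning row is heavy.* Put $\mu=W/(c\ln n)$. With probability $1-n^{-c}$ we have $\mu^*\ge\mu$, and then
$$\frac{\|M'\|_p^p}{\mu^*}\le\sum_u\min\Big\{1,\frac{x_u}{\mu E_u}\Big\}.$$
For $x>0$, integration gives
$$\mathbb E\min\{1,x/E\}\le x\big(2+\max\{0,\ln(1/x)\}\big)\le x(2+\ln n)+1/n.$$
So the sum has mean $O(\log^2n)$. Its terms are independent and lie in $[0,1]$. By the Chernoff bound, $\|M'\|_p^p=O(\mu^*\log^2n)$ with probability $1-O(n^{-c})$. Fix such values $E_u$.

*A heavy row gets a heavy entry.* Let $M''$ be $M'$ with column $v$ multiplied by $F_v^{-1/p}$, for new exponential variables $F_v$. Then $\max_v|M''[u^*,v]|^p$ is distributed as $\mu^*/E$, so it is at least $\mu^*/3$ with probability at least $0.95$.

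With probability at least $0.95$, all $F_v$ are at least $1/(20n)$. The expectation of $1/F_v$ restricted to this range is $O(\log n)$. By Markov's inequality, $\|M''\|_p^p=O(\log n)\|M'\|_p^p$ with probability at least $0.9$.

Thus, with probability at least $0.85$, row $u^*$ has an entry of magnitude at least $3\xi\|M''\|_p$, for a known $\xi$ with $\xi^{-p}=O(\log^3n)$.

*Finding the row.* Apply Lemma 4 to $M''$. A product with $M''$ costs one product with $M$. The heavy entry has estimated magnitude at least $2\xi\|M''\|_p$. Any entry with such an estimate has true magnitude at least $\xi\|M''\|_p$, so there are at most $\xi^{-p}$ of them.

Take as candidates the rows of the $\lceil\xi^{-p}\rceil$ estimates of largest magnitude. Repeat $O(\log n)$ times with fresh $F_v$. Then $u^*$ is a candidate with probability $1-O(n^{-c})$. Reading each candidate row with one product identifies $u^*$ and $\mu^*$.

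Finally, $1/\mu^*$ is exponential with mean $1/W$. By Chebyshev's inequality, averaging $O(1/\varepsilon^2)$ independent copies gives the norm estimate. Here we take $c\ge3$, and for $\varepsilon<1/n$ we simply read all of $M$. $\square$

The same model lets us confirm both thresholds without any hypothesis.

**Theorem 5.** *Consider a randomized algorithm that makes at most $q$ adaptive products and has total variation error at most $1/2$ on every positive $n\times n$ matrix. If it $L_p$ samples a pair, then $q=\Omega(n^{1-4/p}/\log n)$. If it returns an $L_p$ sample from every row, then $q=\Omega(n^{1-2/p}/\log n)$.*

**Proof.** Let $M^0$ have independent Gaussian entries with variance 1 and mean $\mu=3\sqrt{\ln n}$. With probability $1-o(1)$, all of them lie in $(0,2\mu)$. Let $M^{ij}$ be $M^0$ with $\Lambda$ added to entry $(i,j)$, where $(i,j)$ is uniformly random.

For pairs take $\Lambda=2\mu(10n^2)^{1/p}$, and for rows take $\Lambda=2\mu(10n)^{1/p}$. The planted entry then has at least $10/11$ of the mass of the matrix or of its row, respectively. So on $M^{ij}$ the algorithm returns $(i,j)$, respectively $s_i=j$, with probability at least $0.4$ for large $n$. On $M^0$ this happens with probability at most $1/n$.

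Fix the coins of the algorithm. A product consists of $n$ linear measurements of the matrix. After orthogonalization, the algorithm sees at most $qn$ values $\langle U_s,M\rangle$, where the matrices $U_s$ are orthonormal and chosen adaptively. Given the earlier values, each value is Gaussian with variance 1, and planting shifts its mean by $\Lambda U_s[i,j]$.

By the chain rule, the Kullback–Leibler divergence between the laws of the two transcripts is
$$\mathrm{KL}(0\,\|\,ij)=\frac{\Lambda^2}{2}\,\mathbb E_{M^0}\sum_sU_s[i,j]^2 .$$
Its average over $(i,j)$ is at most $\Lambda^2q/(2n)$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\sqrt{\Lambda^2q/(4n)}$. This holds for every choice of coins, so $\sqrt{\Lambda^2q/(4n)}\ge0.4-1/n$. Hence $q=\Omega(n/\Lambda^2)$. $\square$

### 4.4 Discussion

Our reductions use only random hashing and graph gadgets, so they are combinatorial. Theorems 1–3 give the following classification.

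**Corollary.** *Assume the sparse triangle hypothesis. Then $L_p$ sampling with $p\ge0$ is scalable if and only if $p\le2$. An admissible $w$ is scalable if $\Gamma_w(Y)=Y^{o(1)}$, and is not scalable if $\Gamma_w(Y)=Y^{\Omega(1)}$. Under the BMM hypothesis, the same holds for combinatorial samplers.*

If the hypotheses are taken to exclude speedups on infinitely many input sizes, then $\Gamma_w(Y)=Y^{o(1)}$ is both necessary and sufficient. For example, logarithmic weights, capped counts and $x^2\log_2(1+x)$ are scalable, while $x^{2.01}$ is not.

The sparse triangle hypothesis deserves caution. It used to be supported by the 3SUM and APSP hypotheses, which Alman and Vassilevska Williams (2026) refuted with an algebraic algorithm for lopsided triangle instances. They leave the balanced case open, and it may fail too.

For this reason Theorem 1 has an explicit exponent. Suppose the true complexity for some $d=N^\delta$ is $Nd^{2-\varepsilon+o(1)}$. Then $L_p$ sampling is still not scalable whenever $\gamma_p>\varepsilon$. We have $\gamma_3=1/7$, $\gamma_4=2/7$, and $\gamma_p\to1$ as $p\to\infty$. So any polynomially superlinear lower bound for these triangle problems excludes all large $p$. Algebraic algorithms do not affect the statement about combinatorial samplers.

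## 5 Extensions

**Estimating neighborhood norms.** Theorem 1 also holds, with a smaller $\eta$, for algorithms that approximate each $\|\mathbf f^k_u\|_p$ within a factor $m^\eta$ with probability $0.9$. A row with a true column has norm at least $y=I\kappa^{t-1}/2$. By Lemma 3(b) with $X=\emptyset$, a row without one has norm $O(yg^{-3/4})$ with probability $0.9$. If $m^\eta\le g^{1/4}$, a threshold separates the two cases, and a majority vote over $O(\log N)$ repetitions decides every row.

**Products of sparse matrices.** Lemma 4 and Theorem 4 apply to any product of a constant number of sparse matrices, including matrices with negative entries. Its entrywise 3-norm and 4-norm can thus be approximated in near-linear time, as can all entries that are a constant fraction of the 4-norm.

**Counting patterns.** For integer $p$, the number $\|A^k\|_p^p$ counts the homomorphisms into $G$ from the graph made of $p$ paths of length $k$ with common endpoints. For three or four paths, Theorem 4 gives a $1\pm\varepsilon$ approximation in time $\tilde O(m/\varepsilon^2)$.

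## 6 Previous work

### 6.1 Coordinated neighborhood sampling

Propagating minima of shared random ranks through a graph goes back to Cohen (1997). COLOGNE and its successor LoNe Sampler (Kutzkov, 2021, 2022) pose the $L_p$ problem studied here and treat $p=0,1,2$.

Their $L_2$ argument locates the sample with a counter-based summary, whose error is relative to the 1-norm. This appears to leave a gap: after reweighting, a flat vector has maximum about $\sqrt n$ and 1-norm about $n$. Theorem 3 covers $p=2$ by using a quickly decodable linear sketch instead.

### 6.2 Data streams and implicit matrices

The space needed for the $p$-th frequency moment, $p>2$, is $n^{1-2/p\pm o(1)}$ (Bar-Yossef et al., 2004; Indyk and Woodruff, 2005). Woodruff et al. (2025) give sketching bounds for $L_p$ samplers in this range. Quadratic growth also governs the streaming zero-one laws of Braverman and Ostrovsky (2010) and Braverman et al. (2016), and $\Gamma_w$ is modeled on their conditions. These results bound space. Theorem 2 provides a counterpart for time.

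Theorem 3 adapts the subsampling arguments of this literature. Random rescaling, used in Theorems 3 and 4, appears in Jowhari et al. (2011), Andoni (2017), and Jayaram and Woodruff (2018).

Pagh (2013) estimates the entries of a matrix product with error relative to its entrywise 2-norm. Woodruff and Zhang (2018) estimate entrywise $p$-norms of products for $p\le2$, and give coarser approximations for $p=\infty$. The matrix-vector model was studied by Sun et al. (2019). We are not aware of an earlier result that places its threshold at $p=4$. The divergence calculation in Theorem 5 is standard in adaptive sensing (Arias-Castro et al., 2013).

### 6.3 Hardness of approximation in polynomial time

Creating gaps with codes and fingerprints is the basis of the distributed PCP framework (Abboud et al., 2017; Karthik et al., 2019). For matrix products, that framework addresses the largest entry. Reaching every $p>2$ requires a gap close to the square root of the number of competing entries, and the tree of hash functions makes such a gap affordable.

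Abboud et al. (2022) derive constant-factor hardness for distance problems from triangles. Musco et al. (2018) reduce triangle detection to estimating Schatten norms with high accuracy.

## 7 Conclusions and future work

Under the stated hypotheses, quadratic growth is the limit of scalable sampling from all neighborhoods, even for algorithms that do not use sketches. For sampling a single pair, access to both ends of the walks moves the limit for matrix-vector algorithms to the fourth power.

Two questions remain open.

1. The depth $k$ in Theorem 1 is a large constant that depends on $p$, and the resulting time exponent is not known to be tight. Is sampling already hard for every $p>2$ at a small fixed depth, such as $k=2$?
2. Theorem 5 concerns matrix-vector algorithms. Is $p=4$ also the threshold for the running time of pair sampling when the graph is given explicitly?
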